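# State–action concentrability and minimax off-policy evaluation in finite mixing POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a stationary policy value can be estimated in a finite partially observed Markov decision process (POMDP) under state–action concentrability. One stationary trajectory of length $T$ is observed. Rewards are bounded, actions are binary, and both policies are known, memoryless, and contract total variation by $\alpha=\exp(-1/t_0)$ per step. CausalSmith [2026] obtained polynomial rates from two separate bounds: $C$ on the ratio of the stationary joint-state laws, and $L$ on the ratio of the policies. Concentrability bounds only the product of these ratios, by a constant $W>1$. When this is the only coverage condition, the minimax squared error over all finite alphabets has exact order

$$\psi(T)=\frac{1}{\log T}\exp\Big(-\sqrt{\tfrac{8}{t_0}\log T}\Big)$$

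for fixed $(t_0,W)$. This is slower than every power of $T$, and two latent states suffice for the lower bound. For large $T$, uniformly over $1\le C\le W$, the risk is comparable to

$$T^{-1}+T^{-\beta}q_C^{2(1-\beta)}+q_C^2\,\psi(Tq_C),\qquad q_C=\frac{C-1}{C},\quad \beta=\frac{2}{2+t_0\log W}.$$

When the policy bound is retained and $1<C\le W<L$, concentrability strictly improves the Hu–Wager exponent: $L$ can be replaced by an explicit root $\lambda<L$ of a quadratic. The improved exponent is optimal when $C^2\le W$.

## 1 Introduction

Off-policy evaluation needs the logged data to cover what the target policy would do. Write $b$ and $e$ for the behavior and target policies. Write $d_b$ and $d_e$ for their stationary laws on the joint state $s=(x,h)$, of which only $x$ is observed. The usual coverage condition in offline reinforcement learning is concentrability,

$$\frac{d_e(s)}{d_b(s)}\cdot\frac{e(a\mid x)}{b(a\mid x)}\le W. \tag{1}$$

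The minimax theory of geometrically mixing POMDPs bounds the two factors separately. Hu and Wager [2023] assume $e\le Lb$ and obtain the rate $T^{-\beta(L)}$, where

$$\beta(\mu)=\frac{2}{2+t_0\log\mu}.$$

CausalSmith [2026] adds $d_e\le Cd_b$ and obtains the frontier $T^{-1}+T^{-\beta(L)}q_C^{2(1-\beta(L))}$. These two bounds imply (1) with $W=CL$. That leaves two ways to improve the frontier. It might hold under (1) alone, and its exponent might improve when (1) holds with a smaller constant. We study both, keeping the other assumptions of that paper.

The first improvement is impossible, and Theorem 1 measures the failure up to constants. Once the policy bound is removed, the frontier keeps its two terms, with $W$ in place of $L$, and gains a third term $q_C^2\psi(Tq_C)$. The new term dominates at every fixed $C>1$. Root-mean-square error $\varepsilon$ then requires

$$T=\exp\Big\{\big(\tfrac{t_0}{2}+o(1)\big)\log^2(1/\varepsilon)\Big\}$$

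observations, even with a single latent bit (Theorem 2). This many observations also suffice, although no bound is placed on the individual policy ratios.

The second improvement is possible exactly when $W<L$, for fixed $C>1$. Theorem 3 gives the exponent $\beta(\lambda)$, where

$$(\lambda-W)(\lambda-\alpha L)=\alpha Wq_C(L-\lambda),$$

and proves it optimal when $C^2\le W$. In that range the minimax exponent varies with the latent-overlap radius $q_C$, which it does not do under the two separate bounds.

**Assumption interpretation.** Condition (1) allows the logger to take the target action rarely in states that the target policy itself rarely visits. An example is a treatment that is seldom given to severely ill patients, when the target regime would make severe illness rare. With an observed state, the two effects cancel. With a hidden state, information may be carried only by uninterrupted runs of target actions, and the small action probabilities multiply along a run.

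**Limitations.** The risks are worst cases over alphabets and policy pairs, and the estimators are tuned with the class parameters. Theorem 3 determines exponents only, and its two bounds need not match when $C^2>W$.

Section 2 discusses earlier work. Section 3 defines the models, estimators and hard family. Section 4 states the results, Section 5 gives the example with two latent states, and Section 6 interprets them. All proofs are in the appendices.

## 2 Related work

The closest papers are Hu and Wager [2023] and CausalSmith [2026]. The former introduced partial-history importance weighting (PHIW), its analysis through overlapping windows, and lower bounds based on a ladder of states. The latter introduced latent stationary overlap and the radius $q_C$. It also introduced a hidden sign that the target action preserves and the other action erases. We use all of these ideas. Both papers fix a finite $L$, and their exponents vanish as $L\to\infty$, so they do not show whether uniformly consistent estimation is possible under (1).

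Concentrability comes from the theory of fully observed models [Munos, 2003; Chen and Jiang, 2019]. There, bounded stationary ratios support root-$T$ estimation under conditions on the nuisance functions [Kallus and Uehara, 2022; Liao et al., 2022]. Mehrabi and Wager [2025] relax the state ratio while retaining the policy bound. In discussing that setting, they treat (1) and the two separate bounds as essentially interchangeable. Theorem 2 shows that under partial observation the difference is superpolynomial.

Several results show that state coverage can be insufficient. Foster et al. [2022] and Jia et al. [2024] prove this under value-function approximation. The latter show that aggregating states can inflate concentrability exponentially in the horizon, a mechanism related to our example. Kwon et al. [2024] give a latent-MDP counterexample to single-step latent coverage. Jajoo [2026] and Luo et al. [2026] prove exponential episodic lower bounds for history-dependent loggers. Here the logger is memoryless, the mixing time and concentrability are constant, and we determine the dependence on accuracy.

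Our estimator draws on weight truncation [Ionides, 2008] and smooth trimming [Yang and Ding, 2018]. The two-state chain behind Theorem 3 has the form that is extremal in the Hoeffding inequality of León and Perron [2004]. Their comparison assumes a reversible chain with a spectral gap. Lemma 5 proves the comparison needed here from total-variation contraction.

## 3 Setup and estimands

The joint state $S_t=(X_t,H_t)$ lies in a finite set $\mathcal X\times\mathcal H$. The action is $A_t\in\{0,1\}$ and the reward is $Y_t$. The data are $(X_t,A_t,Y_t)_{t=0}^{T-1}$. Fix $t_0>0$ and put $\alpha=\exp(-1/t_0)$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $(t_0,W)$.

**Assumption 1 (Stationary logged POMDP).** Given the past and $S_t$, the action has law $b(\cdot\mid X_t)$. Given the past and $(S_t,A_t)$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$, with $Y_t\in[-1,1]$. The initial state has law $d_b$.

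**Assumption 2 (Contraction).** For $p\in\{b,e\}$, the state kernel $P_p$ induced by policy $p$ satisfies $\|\nu P_p-\nu'P_p\|_{\rm TV}\le\alpha\|\nu-\nu'\|_{\rm TV}$ for all laws $\nu,\nu'$. Its unique stationary law is $d_p$.

**Assumption 3 (Latent stationary overlap).** $d_e\le Cd_b$.

**Assumption 4 (Concentrability).** $d_e(s)e(a\mid x)\le Wd_b(s)b(a\mid x)$ for all $s=(x,h)$ and $a$.

**Assumption 5 (Policy overlap).** $e\le Lb$. The value $L=\infty$ means that this assumption is omitted.

**Definition 1 (Value and risk).** Let $g(s)$ be the mean reward at $s$ under $e$, and let $\theta=\sum_s d_e(s)g(s)$. The class $\mathcal M(C,W,L)$ contains all finite models and policy pairs satisfying Assumptions 1–5. Its minimax risk is

$$R_T(C,W,L)=\inf_{\widehat\theta}\ \sup_{\mathcal M(C,W,L)}\mathbb E(\widehat\theta-\theta)^2 .$$

An estimator may use the data, $\mathcal X$, $b$, $e$ and the class parameters. We write $q=q_C=(C-1)/C$.

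The class of CausalSmith [2026] corresponds to $W=CL$. Summing Assumption 4 over actions gives $d_e\le Wd_b$, so there is no loss in taking $C\le W$. The class defined by concentrability alone is $\mathcal M(W,W,\infty)$.

**Definition 2 (Policy ratios).** Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$, which is almost surely well defined. Let

$$\ell(x)=\max_a\frac{e(a\mid x)}{b(a\mid x)}\in[1,\infty],\qquad r(x)=\max\{1,\ell(x)/W\},$$

with the conventions $0/0=0$ and $0\cdot\infty=0$. Assumption 4 is equivalent to $d_e(s)\ell(x)\le Wd_b(s)$.

**Definition 3 (Estimators).** The PHIW estimator of depth $k$ is

$$\widehat\theta_k=\frac1{T-k}\sum_{t=k}^{T-1}Y_t\prod_{i=t-k}^{t}\rho_i .$$

For $0\le j\le k$, define thresholds and exceedances by

$$\tau_j=\max\Big\{1,\frac{\alpha^{-j}}{k+1}\Big\},\qquad \xi_j(x)=\max\Big\{0,\log\frac{r(x)}{\tau_j}\Big\}.$$

The tapered weights and the tapered estimator are

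$$G_t=\Big(1-\frac1{2(k+1)}\sum_{j=0}^k\xi_j(X_{t-k+j})\Big)_+\prod_{i=t-k}^t\rho_i,\qquad \widetilde\theta_k=\frac{\sum_{t=k}^{T-1}G_tY_t}{\sum_{t=k}^{T-1}G_t}.$$

The calibrated depth $k_T$ is an integer in $[0,T/2]$ that minimizes

$$\mathcal E_k=q^2\alpha^{2k}+\frac{W^k+(k+1)^2qB_k}{T},\qquad B_k=\{W\exp(2)\}^{k+1}\prod_{j=0}^k\tau_j .$$

The thresholds allow larger ratios close to the reward, where discarding a window causes the most bias. The exceedances share one budget across the window, and this sharing produces the factor $1/\log T$ in $\psi$.

**Definition 4 (Ladder models).** Fix $k\ge1$. A ladder model has the following ingredients.

- A finite set $\mathcal Z$ of positions, with an observation map $\mathcal Z\to\mathcal X$ whose fibers have equal size. The state is $(Z_t,U_t)\in\mathcal Z\times\{\pm1\}$. After relabeling, this set is a product $\mathcal X\times\mathcal H$.
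- A successor map $f$ on $\mathcal Z$. The positions are partitioned into rest positions, which $f$ fixes, and ladders $(z_0,\dots,z_k)$. On a ladder, $f(z_j)=z_{j+1}$ for $j<k$, and $f(z_k)$ is a rest position. We call $z_0$ the foot and $z_k$ the top.
- Policies $e(1\mid x)=1$ and $b(1\mid x)=1/\ell(x)$, where $\ell:\mathcal X\to(1,\infty)$.
- Restart laws $\nu_b,\nu_e$ on states with $\nu_e\le(\min\ell)\nu_b$. The law $\nu_b$ is symmetric in the sign. On ladders, $\nu_e$ charges only feet with sign $+1$.

With probability $\alpha$, the position moves from $z$ to $f(z)$. On such a move, action 1 keeps the sign and action 0 redraws it uniformly. With probability $1-\alpha$, the state restarts. The restart law is $\nu_e$ after action 1, and

$$\nu_{0,x}=\frac{\ell(x)\nu_b-\nu_e}{\ell(x)-1}$$

after action 0 at observed state $x$.

For $v\in\{-1,0,1\}$, the model $M_v$ has rewards in $\{\pm1\}$, drawn independently of the action and transition given the state. Their mean is $vU_t/2$ at a top and zero elsewhere.

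## 4 Main results

For $n\ge3$, let $\psi(n)=(\log n)^{-1}\exp\{-\sqrt{8(\log n)/t_0}\}$. For $0\le n<3$, let $\psi(n)=\psi(3)$.

**Theorem 1 (Frontier without policy overlap).** *Fix $t_0>0$ and $W>1$. There is $T_\star=T_\star(t_0,W)$ such that, for all $T\ge T_\star$ and $1\le C\le W$,*

$$R_T(C,W,\infty)\ \asymp\ T^{-1}+T^{-\beta(W)}q_C^{2(1-\beta(W))}+q_C^2\,\psi(Tq_C).$$

*The tapered estimator $\widetilde\theta_{k_T}$ attains the upper bound.*

At a fixed positive radius, only the last term matters.

**Theorem 2 (Fixed radius).** *Fix $t_0>0$ and $1<C\le W$. For all large $T$,*

$$R_T(C,W,\infty)\ \asymp\ \frac1{\log T}\exp\Big(-\sqrt{\tfrac{8}{t_0}\log T}\Big),$$

*with constants depending on $(t_0,W,C)$. The lower bound holds on a pair of models with two latent states, $O(\sqrt{\log T})$ observed states, and a behavior policy of full support. The least $T$ with $R_T(C,W,\infty)\le\varepsilon^2$ satisfies $\log T\sim(t_0/2)\log^2(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

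Now restore a finite policy bound. For $1<C\le W<L$, put

$$\chi(\mu)=(\mu-W)(\mu-\alpha L)-\alpha Wq_C(L-\mu).\tag{2}$$

This monic quadratic is negative at $\max\{W,\alpha L\}$ and positive at $L$. Its larger root $\lambda=\lambda(C,W,L)$ therefore satisfies $\max\{W,\alpha L\}<\lambda<L$.

**Theorem 3 (Exponent with policy overlap).** *Fix $t_0>0$, $1<C\le W$ and $1<L<\infty$, and let $T\to\infty$.*

1. *If $W<L$, then PHIW with depth $\lfloor\log T/\log(\lambda/\alpha^2)\rfloor$ has risk at most $T^{-\beta(\lambda)+o(1)}$, uniformly over $\mathcal M(C,W,L)$.*
2. *If $C^2\le W<L$, then $R_T(C,W,L)=T^{-\beta(\lambda)+o(1)}$.*
3. *If $W\ge L$, then $R_T(C,W,L)=T^{-\beta(L)+o(1)}$.*

For example, take $\alpha=1/4$, $L=16$ and $C=2$. The two separate bounds give exponent $1/2$. Adding $W=4$ gives $\lambda\approx6.21$ and minimax exponent approximately $0.603$.

## 5 An example with two latent states

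For $1<C\le W$, set $\eta=q(1-W^{-1/2})/4$. Then $2\eta\le q$ and $1-2\eta\ge(1+W^{-1/2})/2\ge W^{-1/4}$. Hence

$$(1-2\eta)^{-1}\le\min\{C,W^{1/4}\}.\tag{3}$$

**Definition 5 (Visible ladder).** Fix $m\ge1$. There is one rest position $\circ$ and one ladder $(0,1,\dots,k)$. The position is observed, so the sign is the only latent variable. Put

$$\ell(\circ)=\sqrt W,\qquad \ell(j)=\sqrt W\,\alpha^{-j/m}.$$

The law $\nu_b$ gives mass $\eta/(k+1)$ to each state $(j,\pm1)$. The law $\nu_e$ gives mass $\eta/(k+1)$ to $(0,+1)$. Each law splits its remaining mass equally between the states $(\circ,\pm1)$.

**Theorem 4 (Visible-ladder lower bound).** *Let $1<C\le W$, $m\ge1$ and $n=Tq_C\ge3$. Take $k=\lceil\sqrt{2mt_0\log(8n)}\rceil+1$. The visible-ladder models $M_{\pm1}$ belong to $\mathcal M(C,W,\infty)$ and satisfy $d_e(s)\ell(x)^m\le W^md_b(s)$. Every estimator has risk at least*

$$c(t_0,W,m)\,\frac{q_C^2}{\log n}\exp\Big(-\sqrt{\tfrac{8m}{t_0}\log n}\Big)$$

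*on one of them, where $c(t_0,W,m)>0$.*

The case $m=1$ gives the third term of Theorem 1. The target policy enters the ladder only at its foot, so its mass at rung $j$ decays like $\alpha^j$. The logger also enters at the higher rungs, and so visits all rungs comparably often. Concentrability then lets it take the target action at rung $j$ with probability of order $\alpha^j$.

The unknown $v$ is visible only after $k$ consecutive target actions, whose probabilities multiply to at most $\alpha^{k(k-1)/2}$. Meanwhile the two values differ by order $q\alpha^k/k$. Taking $k$ of order $\sqrt{\log T}$ hides a gap that is larger than every negative power of $T$ when $q$ is fixed.

Larger $m$ shows that no finite moment bound $\sum_sd_e(s)\ell(x)^m\le W^m$ restores a polynomial rate.

## 6 Discussion and limitations

The surface in Theorem 1 has two elbows. The first is the known one at $q_C\asymp T^{-1/2}$. Equating the last two terms locates the second at

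$$q_C=T^{-1/2}\exp\Big\{\frac{1+o(1)}{\beta(W)}\sqrt{\frac{\log T}{t_0}}\Big\}.$$

Without policy overlap, the two-term frontier therefore survives only up to a subpolynomial factor beyond the parametric region.

The slow rate comes from partial observation. In the visible ladder, the top has stationary behavior probability of order $q/k$, and each visit produces a product $U_tY_t$ with mean $v/2$. An analyst who saw the sign could use all of these visits. Without the sign, only the complete runs are informative.

**Limitations.** The condition $C^2\le W$ in Theorem 3 lets our construction give the logger the required occupancy without slowing its mixing. For $C>\sqrt W$, monotonicity in $C$ places the risk between $T^{-\beta(\lambda(\sqrt W,W,L))-o(1)}$ and $T^{-\beta(\lambda(C,W,L))+o(1)}$. We do not close this gap. The lower bounds for Theorem 3 and for the middle term of Theorem 1 use latent alphabets that grow with $T$. Leading constants and data-driven tuning are not addressed.

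# Appendices

## A Proofs and auxiliary constructions

Write $\mathbb E$ for the stationary behavior law. Write $\mathbb E^e_\nu$ and $\mathbb P^e_\nu$ for the target-policy law started from $\nu$. For a function $\varphi$ on states, let $\operatorname{osc}\varphi=\max\varphi-\min\varphi$. Assumption 2 gives $\operatorname{osc}(P_p\varphi)\le\alpha\operatorname{osc}\varphi$.

### A.1 Upper-bound ingredients

**Lemma 1 (Overlap budget and change of measure).** *Under Assumptions 1–4,*

$$\sum_sd_e(s)\{r(x)-1\}\le\|d_b-d_e\|_{\rm TV}\le q.\tag{4}$$

*Each $\rho_t$ has conditional mean at most one given the past and $S_t$. If a bounded function $F$ of epochs $0,\dots,k$ vanishes whenever some $\ell(X_j)$ is infinite, then*

$$\mathbb E\Big[F\prod_{j=0}^k\rho_j\Big]=\mathbb E^e_{d_b}F.\tag{5}$$

*Proof.* Assumption 4 gives $d_er\le\max\{d_e,d_b\}$, so the sum in (4) is at most $\sum_s(d_b-d_e)_+$. This equals the total-variation distance. It also equals $\sum_s(d_e-d_b)_+$, which is at most $1-1/C$ by Assumption 3.

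The conditional mean of $\rho_t$ is the $e$-probability of the actions supported by $b$. Where $\ell(x)<\infty$, multiplying $b(a\mid x)$ by the ratio gives $e(a\mid x)$ for both actions. Substituting this in the path law proves (5). ∎

**Lemma 2 (Window averages).** *Let $k\le T/2$. Let $V_t$ be a fixed function of the observations at epochs $t-k,\dots,t$, with $|V_t|\le2\prod_{i=t-k}^t\rho_i$. Its average $\overline V$ over $k\le t<T$ satisfies*

$$\operatorname{Var}\overline V\le\frac4T\Big\{\sum_{h=0}^k|\operatorname{Cov}(V_k,V_{k+h})|+\frac8{1-\alpha}\Big\}\le\frac4T\Big\{(k+1)\mathbb EV_k^2+\frac8{1-\alpha}\Big\}.$$

*Proof.* Extend the stationary process to all nonnegative times. Lemma 1 gives $\mathbb E|V_k|\le2$ and $|\varphi|\le2$, where $\varphi(s)$ is the mean of $V_k$ under the behavior policy started at $s$.

For $h>k$, the conditional mean of $V_{k+h}$ given the history through $S_{k+1}$ is $P_b^{h-k-1}\varphi(S_{k+1})$. This function has oscillation at most $4\alpha^{h-k-1}$, so $|\operatorname{Cov}(V_k,V_{k+h})|\le8\alpha^{h-k-1}$.

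Stationarity bounds the variance by $2(T-k)^{-1}\sum_{h\ge0}|\operatorname{Cov}(V_k,V_{k+h})|$, which gives the first inequality. The second follows from Cauchy–Schwarz. ∎

**Lemma 3 (Mass and bias of the tapered weights).** *On $\mathcal M(C,W,\infty)$,*

$$\mathbb EG_k\ge\frac1{2W},\qquad |\mathbb E[G_k(Y_k-\theta)]|\le\frac{5q\alpha^k}{1-\alpha}.$$

*Proof.* Put $\Phi_{-1}=1$ and, for $0\le j\le k$,

$$\Phi_j=\Big(1-\frac1{2(k+1)}\sum_{i=0}^j\xi_i(X_i)\Big)_+,\qquad D_j=\Phi_{j-1}-\Phi_j .$$

Then $0\le D_j\le\xi_j(X_j)/\{2(k+1)\}$.

**Step 1. Mass.** Use (5), then $d_b\ge d_e/W$, then $\xi_j\le r-1$ and (4):

$$\mathbb EG_k=\mathbb E^e_{d_b}\Phi_k\ge W^{-1}\mathbb E^e_{d_e}\Phi_k\ge W^{-1}(1-q/2)\ge\frac1{2W}.$$

**Step 2. Telescoping the bias.** The function $g_i=P_e^ig-\theta$ has $d_e$-mean zero and oscillation at most $2\alpha^i$. Thus $|g_i|\le2\alpha^i$, and $|\sum_sd_b(s)g_k(s)|\le2q\alpha^k$ by (4). Since $\Phi_k=1-\sum_jD_j$, identity (5) and the Markov property give

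$$|\mathbb E[G_k(Y_k-\theta)]|=\Big|\mathbb E^e_{d_b}\Big[g_k(S_0)-\sum_{j=0}^kD_jg_{k-j}(S_j)\Big]\Big|\le2\alpha^k\Big(q+\sum_{j=0}^k\alpha^{-j}\mathbb E^e_{d_b}D_j\Big).\tag{6}$$

Couple the target chain $S_j$, started from $d_b$, with a stationary target chain $S_j'$. Use a maximal coupling initially and at every transition, and write $\mathsf E$ for the joint expectation. We split the last sum in (6) according to whether $S_j=S_j'$.

**Step 3. Before the chains meet.** By Assumption 2, $N_j=\alpha^{-j}\mathbf 1\{S_j\ne S_j'\}$ is a supermartingale. By (4), $\mathsf EN_0\le q$. Since $\Phi_j$ is nonnegative and adapted,

$$\mathsf E[D_jN_j]\le\mathsf E[\Phi_{j-1}N_j]-\mathsf E[\Phi_jN_{j+1}].$$

Summing over $j$ gives $\sum_j\mathsf E[D_jN_j]\le q$.

**Step 4. After the chains meet.** For every real $r\ge1$,

$$\sum_{j=0}^k\alpha^{-j}\Big(\log\frac r{\tau_j}\Big)_+=\int_1^r\sum_{j:\,\tau_j<y}\alpha^{-j}\,\frac{dy}y\le\frac{(k+1)(r-1)}{1-\alpha}.$$

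Indeed, $\tau_j<y$ implies $\alpha^{-j}<(k+1)y$, and the inner sum is geometric. On $\{S_j=S_j'\}$ we have $D_j\le\xi_j(X_j')/\{2(k+1)\}$, and each $S_j'$ has law $d_e$. By (4),

$$\sum_j\alpha^{-j}\mathsf E[D_j\mathbf 1\{S_j=S_j'\}]\le\frac q{2(1-\alpha)}.$$

Substituting Steps 3 and 4 in (6) completes the proof. ∎

**Lemma 4 (Risk of the tapered estimator).** *For $W>1$ and $k\le T/2$, every model in $\mathcal M(C,W,\infty)$ satisfies $\mathbb E(\widetilde\theta_k-\theta)^2\lesssim\mathcal E_k$.*

*Proof.* Let $V_t$ be either $G_t$ or $G_t(Y_t-\theta)$. Let $E_t=\{\prod_{i=t-k}^tr(X_i)>2\}$, and split $V_t$ into $V_t'=V_t\mathbf 1_{E_t^c}$ and $V_t''=V_t\mathbf 1_{E_t}$. Lemma 2 applies to both parts.

**Step 1. Windows with moderate ratios.** The ratio $\bar\rho_i=\rho_i/r(X_i)$ lies in $[0,W]$ and has conditional mean at most one. Also $|V_t'|\le4\prod_{i=t-k}^t\bar\rho_i$.

Two windows at lag $h\le k$ share $k+1-h$ epochs. Bound one copy of each shared factor by $W$, and integrate the remaining factors from last to first. This gives $\mathbb E|V_k'V_{k+h}'|\le16W^{k+1-h}$, and so $|\operatorname{Cov}(V_k',V_{k+h}')|\le20W^{k+1-h}$. Lemma 2 yields $\operatorname{Var}\overline{V'}\lesssim W^k/T$.

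**Step 2. The remaining windows.** If $G_k>0$, the exceedances sum to less than $2(k+1)$. Hence $G_k\le\prod_jWr(X_j)\le B_k$.

On $E_k$ we have $\sum_j\{r(X_j)-1\}>\log2$. Markov's inequality and (4) give $\mathbb P^e_{d_e}(E_k)\le2(k+1)q$. Changing the initial law to $d_b$ adds at most $q$. By (5),

$$\mathbb E(V_k'')^2\le4B_k\,\mathbb P^e_{d_b}(E_k)\le12(k+1)qB_k .$$

Lemma 2 yields $\operatorname{Var}\overline{V''}\lesssim\{(k+1)^2qB_k+1\}/T$.

**Step 3. Normalization.** The identity

$$(\mathbb EG_k)(\widetilde\theta_k-\theta)=\overline{G(Y-\theta)}+(\mathbb EG_k-\overline G)(\widetilde\theta_k-\theta)$$

holds even when $\overline G=0$. Since $|\widetilde\theta_k-\theta|\le2$, Lemma 3 bounds the risk by a constant times

$$q^2\alpha^{2k}+\operatorname{Var}\overline{G(Y-\theta)}+\operatorname{Var}\overline G .$$

Steps 1 and 2 bound the two variances. ∎

**Lemma 5 (Growth of ratio products).** *Let $1<C\le W<L<\infty$ and $\mu>\lambda(C,W,L)$. There is $c=c(t_0,C,W,L,\mu)$ such that every model in $\mathcal M(C,W,L)$ satisfies*

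$$\mathbb E^e_\nu\prod_{j=0}^k\ell(X_j)\le c\,\mu^k\qquad\text{for all }k\ge0\text{ and all initial laws }\nu.$$

*Proof.* Put $\ell_0=W/C$ and $\kappa=(W-\ell_0)/(L-\ell_0)\in(0,1)$. Expanding (2) gives

$$\begin{aligned}\chi(\mu)&=\mu^2-\{(1-\alpha)W+\alpha(\ell_0+L)\}\mu+\alpha\ell_0L\\&=(1-\kappa)(\mu-\ell_0)(\mu-\alpha L)-\kappa(L-\mu)(\mu-\alpha\ell_0).\end{aligned}\tag{7}$$

Define $\tilde\ell(s)=\min\{L,Wd_b(s)/d_e(s)\}$, with $\tilde\ell(s)=L$ when $d_e(s)=0$. Then $\ell(x)\le\tilde\ell(s)$, $\ \ell_0\le\tilde\ell\le L$, and $\sum_sd_e(s)\tilde\ell(s)\le W$. Let $Q=P_e\operatorname{diag}(\tilde\ell)$, and let $\mu_0$ be its spectral radius.

**Step 1. An oscillation bound.** For $\mu>\max\{\mu_0,\lambda\}$, put $\phi=\sum_{n\ge0}\mu^{-n}Q^n\mathbf 1$, with maximum $\phi_+$ and minimum $\phi_-$. This function satisfies

$$\mu\phi=\mu\mathbf 1+P_e(\tilde\ell\phi).\tag{8}$$

Taking oscillations gives $\mu(\phi_+-\phi_-)\le\alpha(L\phi_+-\ell_0\phi_-)$. Equivalently,

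$$\phi_-\ge\phi_+\frac{\mu-\alpha L}{\mu-\alpha\ell_0}.$$

**Step 2. Stationarity.** Integrating (8) against $d_e$ gives $\mu=\sum_sd_e(s)\{\mu-\tilde\ell(s)\}\phi(s)$. The function

$$y\mapsto\min\{(\mu-y)\phi_-,(\mu-y)\phi_+\}$$

is concave and decreasing. On $[\ell_0,L]$ it lies above its chord, which is also decreasing. The mean of $\tilde\ell$ is at most $W=(1-\kappa)\ell_0+\kappa L$, so

$$\mu\ge(1-\kappa)(\mu-\ell_0)\phi_--\kappa(L-\mu)_+\phi_+\ge\phi_+\Delta(\mu),$$

where

$$\Delta(\mu)=(1-\kappa)(\mu-\ell_0)\frac{\mu-\alpha L}{\mu-\alpha\ell_0}-\kappa(L-\mu)_+ .$$

By (7), $\Delta(\mu)=\chi(\mu)/(\mu-\alpha\ell_0)$ on $(\lambda,L]$. Thus $\Delta$ is positive and continuous on $(\lambda,\infty)$, and $\phi_+\le\mu/\Delta(\mu)$.

**Step 3. The spectral radius.** The largest entry of $Q^n\mathbf 1$ is at least $\mu_0^n$. Hence $\sum_s\phi(s)\ge\sum_n(\mu_0/\mu)^n$. If $\mu_0>\lambda$, letting $\mu\downarrow\mu_0$ contradicts Step 2.

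So $\mu_0\le\lambda$, and $Q^k\mathbf 1\le\mu^{k+1}/\Delta(\mu)$ for every $\mu>\lambda$. Finally, $(Q^k\mathbf 1)(s)$ is the mean of $\prod_{j=1}^k\tilde\ell(S_j)$ from $s$, and the factor at time zero is at most $L$. ∎

### A.2 Lower-bound ingredients

**Lemma 6 (Testing bound).** *Suppose two models share $(\mathcal X,b,e)$ and have values $\pm\vartheta$. Suppose their observed laws satisfy $\operatorname{KL}(\mathbb P_{\pm1}\|\mathbb P_0)\le1/8$ for some law $\mathbb P_0$. Then every estimator has risk at least $\vartheta^2/2$ on one of them.*

*Proof.* Pinsker's inequality and the triangle inequality give $\|\mathbb P_1-\mathbb P_{-1}\|_{\rm TV}\le1/2$. The measure $\min\{\mathbb P_1,\mathbb P_{-1}\}$ therefore has mass at least $1/2$. Integrate the inequality $\{(\widehat\theta-\vartheta)^2+(\widehat\theta+\vartheta)^2\}/2\ge\vartheta^2$ against it. ∎

**Lemma 7 (Stationary laws of ladder models).** *Every ladder model satisfies Assumption 2. With $F$ the deterministic kernel $(z,u)\mapsto(f(z),u)$,*

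$$d_p=(1-\alpha)\sum_{n\ge0}\alpha^n\nu_pF^n\quad(p\in\{b,e\}),\qquad \theta(M_v)=\frac v2(1-\alpha)\alpha^k\nu_e(\mathrm{feet}).\tag{9}$$

*Proof.* Averaging the restart law over behavior actions gives $\nu_b$ at every state. Thus $P_p=(1-\alpha)\mathbf 1\nu_p+\alpha F_p$ for a stochastic matrix $F_p$. This proves contraction and gives the series in (9) with $F_p$ in place of $F$.

Now $F_e=F$. The kernel $F_b$ agrees with $F$ on sign-symmetric laws, and both preserve that symmetry. Since $\nu_b$ is symmetric, the formula for $d_b$ follows.

Under $e$, a top is reached only by $k$ moves from a foot with sign $+1$. This gives the value. ∎

For the next lemma, run the stationary behavior process from time $-k-1$ to time $T-1$. For $0\le t<T$, let $I_t$ be the event that $(Z_{t-k},\dots,Z_t)$ is a ladder and $A_{t-k}=\dots=A_{t-1}=1$. Let $\mathcal G_t$ be generated by all observed states, all actions, and the positions outside the window $[t-k,t]$. The process $(Z_t,A_t)$ is a Markov chain whose law does not depend on $v$.

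**Lemma 8 (Information in a ladder model).** *The observed laws of the models $M_v$ satisfy*

$$\operatorname{KL}(\mathbb P_{\pm1}\|\mathbb P_0)\le\sum_{t=0}^{T-1}\mathbb E\big[\mathbb P(I_t\mid\mathcal G_t)^2\big]\le T\,\mathbb P(I_0).$$

*Proof.* Fix $v=\pm1$. Let $\Omega$ record all positions, actions and restart indicators. These variables evolve without reference to the signs, so we may generate $\Omega$ first and the signs afterwards.

**Step 1. Rewards given $\Omega$.** Suppose $Z_t$ is a top, with $t\ge0$. No position has a foot as its successor, so the most recent restart landed on this ladder at one of the times $t-k,\dots,t$. If it landed above the foot, the new sign was uniform, because $\nu_e$ vanishes there and $\nu_b$ is symmetric. The sign $U_t$ is also uniform if any later move used action 0. Hence $U_t$ is conditionally uniform unless $I_t$ occurs.

Any two visits to tops are separated by a restart, so their signs are conditionally independent. Given $\Omega$, the rewards are therefore independent, and

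$$|\mathbb E[Y_t\mid\Omega]|\le\tfrac12\mathbf 1_{I_t}.$$

**Step 2. Earlier rewards.** Split $Y_0,\dots,Y_{t-1}$ into the rewards $\mathbf Y^-$ before time $t-k$ and the remaining $n\le k$ rewards $\mathbf Y$. The events $I_i$ and $I_{i'}$ are disjoint when $0<|i-i'|\le k$. So, given $(\Omega,\mathbf Y^-)$, at most one coordinate of $\mathbf Y$ is biased, and none is biased on $I_t$.

Each value of $\mathbf Y$ thus has conditional probability at least $2^{-n-1}$, and exactly $2^{-n}$ on $I_t$. Bayes' rule gives

$$\mathbb P(I_t\mid\mathcal G_t,\mathbf Y^-,\mathbf Y)\le2\,\mathbb P(I_t\mid\mathcal G_t,\mathbf Y^-)=2\,\mathbb P(I_t\mid\mathcal G_t).$$

The equality holds because $\mathbf Y^-$ is independent of $(Z_i,A_i)_{i\ge t-k}$ given $(Z_i,A_i)_{i<t-k}$. Combining this with Step 1,

$$|\mathbb E[Y_t\mid\mathcal G_t,Y_0,\dots,Y_{t-1}]|\le\mathbb P(I_t\mid\mathcal G_t).$$

**Step 3. Chain rule.** Reveal all recorded states and actions first, and then the rewards in order. The first block has the same law under $\mathbb P_v$ and $\mathbb P_0$. Under $\mathbb P_0$, the rewards are independent uniform signs.

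A sign with mean $y$ has divergence at most $y^2$ from the uniform law. The total divergence is therefore at most the sum of the second moments of the conditional reward means. By Jensen's inequality, conditioning further on $\mathcal G_t$ can only increase these moments. Step 2 now gives the first inequality of the lemma. The second follows from stationarity. ∎

The next construction hides the ladders among rest paths that produce the same observations.

**Lemma 9 (Hidden ladders).** *Let $\pi_e,\pi_b$ be strictly positive laws on a finite set $\mathcal X$. Let $\ell:\mathcal X\to(1,\infty)$ and $0<\eta\le1/4$. Put*

$$w(x)=\frac{\pi_e(x)}{(1-2\eta)\pi_b(x)},\qquad \gamma=\min_x\frac{\pi_e(x)}{\pi_b(x)},\qquad \delta=1-\frac{\max w}{\min\ell},$$

$$P=\alpha I+(1-\alpha)\mathbf 1\pi_e,\qquad \Lambda_k=\pi_b\{\operatorname{diag}(\ell)P\}^k\mathbf 1 .$$

*Assume $w\le C$, $w\ell\le W$, $\ell\le L\le\infty$ and $\delta>0$. If $k\ge1$ and*

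$$64\,T\eta^2\alpha^{2k}\le\delta(1-\eta)^k\Lambda_k,\tag{10}$$

*then $R_T(C,W,L)\ge\frac18(1-\alpha)^2\gamma^2\eta^2\alpha^{2k}$.*

*Proof.* **Step 1. Construction.** For each $x$, take a rest position $\circ_x$ observed as $x$. For each word $\omega\in\mathcal X^{k+1}$, take a ladder whose rung $j$ is observed as $\omega_j$ and whose top has successor $\circ_{\omega_k}$. Define a law on words by

$$\sigma(\omega)=\Lambda_k^{-1}\pi_b(\omega_0)\prod_{j<k}\ell(\omega_j)P(\omega_j,\omega_{j+1}).$$

The restart laws give the following masses to positions, and no mass elsewhere.

| | Foot of ladder $\omega$ | Rest position $\circ_x$ |
|---|---|---|
| $\nu_b$ | $2\eta\sigma(\omega)$, uniform sign | $(1-2\eta)\pi_b(x)$, uniform sign |
| $\nu_e$ | $\gamma\eta\sigma(\omega)$, sign $+1$ | $(1-\gamma\eta)\pi_e(x)$, uniform sign |

**Step 2. Membership.** We have $\nu_e\le\gamma\nu_b$ at feet and $\nu_e\le w(x)\nu_b$ at $\circ_x$. Also $\gamma\le\min\{1,\min w\}$. Hence $\nu_e\le(1-\delta)(\min\ell)\nu_b$, so this is a ladder model.

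In the series (9), a state observed as $x$ receives mass only from feet and from $\circ_x$. Thus $d_e(s)\le w(x)d_b(s)$, and the models belong to $\mathcal M(C,W,L)$.

**Step 3. Posterior probability of a ladder.** Condition on $\mathcal G_t$. Suppose the window has observed word $\omega$ and its first $k$ actions equal 1. We compare two ways to fill in the missing positions: the ladder $\omega$, and the rest path $(\circ_{\omega_0},\dots,\circ_{\omega_k})$.

The two fillings have the same action probabilities. They also have the same exit probabilities, because their last positions share an observation and a successor.

The ladder can be entered only by a restart. Under $\nu_e$, the ratio of its entry probability to that of the rest path is at most $\eta\sigma(\omega)/\{(1-\eta)\pi_b(\omega_0)\}$. Under $\nu_{0,x}$, the inequalities

$$\delta\,\ell(x)\nu_b\le\ell(x)\nu_b-\nu_e\le\ell(x)\nu_b$$

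bound the ratio by $2\eta\sigma(\omega)/\{\delta(1-2\eta)\pi_b(\omega_0)\}$. Both bounds are at most $4\eta\sigma(\omega)/\{\delta\pi_b(\omega_0)\}$.

The interior transitions have probability $\alpha^k$ along the ladder. Along the rest path they have probability at least $(1-\eta)^k\prod_{j<k}P(\omega_j,\omega_{j+1})$. The posterior probability of the ladder is at most the ratio of the two path weights, so

$$\mathbb P(I_t\mid\mathcal G_t)\le\frac{4\eta\,\alpha^k\prod_{j<k}\ell(\omega_j)}{\delta(1-\eta)^k\Lambda_k}.$$

**Step 4. Averaging.** By (9), the probability that $I_t$ occurs on ladder $\omega$ is at most $2\eta\sigma(\omega)\alpha^k\prod_{j<k}\ell(\omega_j)^{-1}$. Summing over $\omega$,

$$\mathbb E\big[\mathbb P(I_t\mid\mathcal G_t)^2\big]=\mathbb E\big[\mathbf 1_{I_t}\mathbb P(I_t\mid\mathcal G_t)\big]\le\frac{8\eta^2\alpha^{2k}}{\delta(1-\eta)^k\Lambda_k}\le\frac1{8T}.$$

Lemmas 6–8, with $\nu_e(\mathrm{feet})=\gamma\eta$, complete the proof. ∎

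## B Proofs of the main results

### Proof of Theorem 4

We have $\nu_e\le(1-2\eta)^{-1}\nu_b$. By (3), Definition 5 gives a valid ladder model. By (3) and (9), $d_e\le\min\{C,W^{1/4}\}d_b$. This proves Assumption 3. At the rest position it also proves $d_e\ell\le Wd_b$ and $d_e\ell^m\le W^md_b$.

On rung $j$, formula (9) gives

$$d_e(j,u)\le\frac{(1-\alpha)\alpha^j\eta}{k+1},\qquad d_b(j,u)\ge\frac{(1-\alpha)\eta}{k+1}.$$

Thus $d_e\ell\le\sqrt W\,d_b$ and $d_e\ell^m\le W^{m/2}d_b$ on the ladder. This proves membership and the moment condition.

The event $I_0$ requires a visit to the foot and action 1 on each of the rungs $0,\dots,k-1$. By the choice of $k$,

$$\mathbb P(I_0)\le q\prod_{j<k}\ell(j)^{-1}\le q\,\alpha^{k(k-1)/(2m)}\le\frac q{8n}=\frac1{8T}.$$

Lemmas 6–8 give risk at least $(1-\alpha)^2\eta^2\alpha^{2k}/\{8(k+1)^2\}$. Finally, $\eta\asymp q$ and $k\le\sqrt{2mt_0\log n}+c'(t_0,m)$, which yields the stated bound. ∎

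### Proof of Theorem 1

Write $\beta=\beta(W)$. For $q>0$, the middle term of the frontier equals $q^2(Tq^2)^{-\beta}$.

**Step 1. Upper bound.** By Lemma 4, it is enough to find one $k\le T/2$ for which $\mathcal E_k$ has the claimed order. If $Tq^2\le1$, then $\mathcal E_0\lesssim1/T$. Assume from now on that $Tq^2>1$, so that $n=Tq>\sqrt T$.

We have

$$\log\tau_j=j/t_0-\log(k+1)+\{\log(k+1)-j/t_0\}_+ .$$

The last terms sum to at most $\{1+t_0\log(k+1)\}\log(k+1)$. Hence there is $c_1=c_1(t_0,W)$ such that, for all $k\ge0$,

$$\log\{(k+1)^2B_k\alpha^{-2k}\}\le\Gamma(k):=\frac{k^2}{2t_0}-k\log(k+1)+c_1(k+1).$$

Enlarge $c_1$ so that $\Gamma$ is increasing on $[0,\infty)$. Put $y=\sqrt{2t_0\log n}$ and

$$k_1=\Big\lfloor\frac{\log(Tq^2)}{\log(W/\alpha^2)}\Big\rfloor,\qquad k_2=\lfloor y+t_0\log y-t_0(c_1+1)\rfloor .$$

As $y\to\infty$,

$$\frac{k_2^2}{2t_0}\le\log n+y\log y-(c_1+1)y+O(\log^2y),\qquad k_2\log(k_2+1)=y\log y+O(\log^2y).$$

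So $\Gamma(k_2)\le\log n-y+O(\log^2y)\le\log n$ for large $T$, uniformly in $q$.

Take $k=\min\{k_1,k_2\}$, which lies in $[0,T/2]$ for large $T$. Since $k\le k_1$, we have $W^k/T\le q^2\alpha^{2k}$. Since $\Gamma(k)\le\log n$, we have $(k+1)^2qB_k/T\le q^2\alpha^{2k}$. Therefore

$$\mathcal E_k\le3q^2(\alpha^{2k_1}+\alpha^{2k_2})\lesssim q^2(Tq^2)^{-\beta}+q^2y^{-2}\exp(-2y/t_0).$$

The last term is of order $q^2\psi(n)$.

It remains to bound the risk below by each of the three terms separately.

**Step 2. The parametric term.** Use one state, $b=e$, and rewards in $\{\pm1\}$ with mean $v/\sqrt{8T}$. These models belong to every class considered here, and $\operatorname{KL}(\mathbb P_{\pm1}\|\mathbb P_0)\le1/8$. Lemma 6 gives $R_T\ge1/(16T)$ for all $T\ge1$.

**Step 3. The third term.** If $Tq\ge3$, apply Theorem 4 with $m=1$. If $Tq<3$, then $q^2\psi(Tq)\lesssim1/T$, and Step 2 suffices.

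**Step 4. The middle term.** If $q<T^{-1/2}$, this term is at most $1/T$. If $q>T^{-1/4}$, it is at most $q^2T^{-\beta/2}\le q^2\psi(Tq)$ for large $T$. These cases are covered by Steps 2 and 3.

Suppose $T^{-1/2}\le q\le T^{-1/4}$. Apply Lemma 9 with a single observed state,

$$\eta=q(1-W^{-1/2})/4,\qquad \ell=W(1-2\eta).$$

Here $\gamma=1$, $\Lambda_k=\ell^k$ and $w\ell=W$. By (3), $w\le C$ and $\delta\ge1-W^{-1/2}$. In particular, $64\eta^2\le4\delta q^2$.

Take $k=\lceil\log(8Tq^2)/\log(W/\alpha^2)\rceil$. Since $\eta k\lesssim T^{-1/4}\log T$, we have $(1-\eta)^k(1-2\eta)^k\ge1/2$ for large $T$. Hence

$$\delta(1-\eta)^k\Lambda_k\alpha^{-2k}\ge4\delta Tq^2\ge64T\eta^2,$$

which is (10). Lemma 9 gives $R_T\gtrsim q^2\alpha^{2k}\gtrsim q^2(Tq^2)^{-\beta}$. ∎

### Proof of Theorem 2

For fixed $q>0$, we have $\psi(Tq)/\psi(T)\to1$, and $\psi(T)$ eventually exceeds every negative power of $T$. Theorem 1 gives the rate. Theorem 4 with $m=1$ supplies the pair of models, which has $k+2=O(\sqrt{\log T})$ observed states.

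Since $R_T\ge1/(16T)$, the least sufficient sample size tends to infinity as $\varepsilon\downarrow0$. Its asymptotics follow by inverting $\log(1/R_T)\sim\sqrt{8(\log T)/t_0}$. ∎

### Proof of Theorem 3

Constants in this proof may depend on all the fixed parameters.

**Part 1.** By (5), $\mathbb E\widehat\theta_k=\sum_sd_b(s)P_e^kg(s)$. The bias is therefore at most $2q\alpha^k$. Fix $\mu>\lambda$. Identity (5) and Lemma 5 give

$$\mathbb E\prod_{j=0}^k\rho_j^2\le\mathbb E^e_{d_b}\prod_{j=0}^k\ell(X_j)\le c\mu^k .$$

By Lemma 2, the risk is at most a constant times $\alpha^{2k}+(k+1)\mu^k/T$. At the stated depth, this is $O\{(k+1)(\mu/\lambda)^kT^{-\beta(\lambda)}\}$. Since $k=O(\log T)$ and $\mu>\lambda$ is arbitrary, the claim follows.

**Part 2.** Only the lower bound remains. Choose $1<C'<C$ and $C'^2<W'<W$. On $\mathcal X=\{0,1\}$, put $\ell(0)=W'/C'$ and $\ell(1)=L$. Let $\pi_e$ be the law under which $\ell$ has mean $W'$. It is strictly positive because $W'/C'<W'<L$. Put $\pi_b=\pi_e\ell/W'$.

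In Lemma 9 we then have

$$w\ell=\frac{W'}{1-2\eta},\qquad \max w=\frac{C'}{1-2\eta},\qquad \min\ell=\frac{W'}{C'}>C' .$$

So $w\le C$, $w\ell\le W$ and $\delta>0$ for every sufficiently small fixed $\eta$.

The positive matrix $\operatorname{diag}(\ell)P$ has trace $(1-\alpha)W'+\alpha(W'/C'+L)$ and determinant $\alpha LW'/C'$. By (7), its Perron root is $\lambda'=\lambda(C',W',L)$. Comparing $\mathbf 1$ with a positive eigenvector gives $\Lambda_k\ge c\lambda'^k$ for some $c>0$.

Take $\eta$ small enough that $(1-\eta)\lambda'>1$. Condition (10) then holds for some

$$k=\frac{\log T}{\log\{(1-\eta)\lambda'/\alpha^2\}}+O(1).$$

Lemma 9 gives $R_T(C,W,L)\gtrsim T^{-\beta((1-\eta)\lambda')}$. Let $\eta\downarrow0$, and then let $(C',W')\to(C,W)$. This last limit is available because $C^2\le W$. Continuity of $\lambda$ completes the proof of Part 2.

**Part 3.** Repeating Part 1 with the bound $\prod_{j=0}^k\ell(X_j)\le L^{k+1}$ and depth $\lfloor\log T/\log(L/\alpha^2)\rfloor$ gives the upper bound.

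For the lower bound, take $1<W'<L$ and $C'=\min\{C,\sqrt{W'}\}$. Then $\mathcal M(C',W',L)\subseteq\mathcal M(C,W,L)$. Part 2 applies to the smaller class, with root $\lambda(C',W',L)>W'$. Letting $W'\uparrow L$ gives the claim. ∎
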